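# Incomplete Lineage Sorting: Optimal Error Tolerance From the Oldest Coalescences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much error in gene tree coalescence times a consistent species tree estimator can tolerate. With one allele per population, constant population size and shortest internal branch $\mu$, the threshold is exactly $\frac12\ln(2e^\mu-1)$. For short branches this is almost twice the tolerance of GLASS. It is attained by using the oldest coalescences instead of the most recent ones. With many alleles, the threshold can exceed the height of the species tree by an arbitrarily large factor.

## 1 Introduction

Two alleles from different populations coalesce only after the populations merge, looking backwards in time. The GLASS method of Mossel and Roch [MR10], also known as the maximum tree [LYP10], therefore estimates each divergence by the most recent coalescence seen at any locus. Mossel and Roch proved that it stays consistent when every coalescence time is misestimated by at most $\delta<m/2$, where $m$ is the duration of the shortest branch.

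There are good reasons to expect this bound to be final. One half of the shortest edge is the largest possible *safety radius* of a method that is given a single distance matrix [Att99]. The same constant governs its generalizations to ultrametrics [CSTY25]. And for three taxa with exact times, GLASS is the most accurate of the standard methods [Roc13].

Here we ask for the largest $\delta$ that *any* method can tolerate. It is not $m/2$. A bounded error can hide the recent coalescences on which GLASS relies, but it changes the frequency of very old ones only by a bounded factor, and these also carry information about the species tree. We introduce a method, Global OLDest split or GOLD, which exploits this. Measuring time in coalescent units of the root population, we prove the following.

- With one allele per population, and internal branches of duration at least $m$ and coalescent length at least $\mu$, consistent estimation is possible if and only if
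$$\delta<\tfrac12\max\{m,\ \ln(2e^\mu-1)\}.$$
For constant population size the second term is always the larger.
- For constant population size, $\delta=\mu/2$ is instead the point at which the number of loci required jumps from order $1/\mu$ to order $1/\mu^2$.
- With $h$ alleles per population, constant population size and height at most $H\le1$, the threshold is of order $\mu\min\{h,1/H\}^2$, up to an additive constant. If $hH\to0$ and $\mu h^2\to\infty$, it is asymptotic to $\frac34\mu h^2$.

Thus, when $\mu$ is comparable to $H$ and alleles are plentiful, shrinking the species tree sends the tolerance of GLASS to zero and the optimal tolerance to infinity.

The sensitivity of GLASS to underestimated times is documented in [DD14]. Other theoretical work assumes a stochastic model for the errors, either on distances [GS16] or through sequence evolution [DNR15, MR17]. In particular, [MR17] compares quantiles across loci, though at the recent end of the distribution. We know of no earlier improvement on $m/2$ in the bounded-error model of [MR10], and of no impossibility result in it. Our impossibility proofs use optimal transport, as is standard in adversarial classification [BCM19]. The work lies in constructing the couplings.

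**Organization.** Section 2 gives the model and Section 3 the method. Section 4 proves a sufficient condition for consistency. The exact threshold and the rates are in Section 5. Section 6 treats arbitrary pairs of species trees, and Section 7 applies this to multiple alleles.

## 2 Basic Setup

**Species tree.** A species tree $S$ is a rooted binary tree on $n\ge3$ populations, with all leaves at time $0$. Time runs backwards, and the *height* of $S$ is the age of its root. A branch $e$ has duration $t_e$ and coalescent length $\tau_e$. Two lineages in $e$ coalesce at rate $\tau_e/t_e$, and two lineages above the root coalesce at rate $1$. Constant population size means that $\tau_e=t_e$ for all $e$. We use the following classes, in which $n$ is arbitrary:

- $\mathcal S(m,\mu)$, the trees with $t_e\ge m$ and $\tau_e\ge\mu$ on all internal branches;
- $\mathcal C(\mu)$, the trees of constant population size with $\tau_e\ge\mu$ on all internal branches;
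- $\mathcal C(\mu,H)$, the trees in $\mathcal C(\mu)$ of height at most $H$.

**Gene trees.** We sample $h$ alleles per population at each of $k$ independent loci. A gene tree is identified with its matrix $D=(D_{uv})$ of coalescence times, and its law is denoted $\mathbb P_S$. We put $\|D-D'\|=\max_{u,v}|D_{uv}-D'_{uv}|$.

Let $\Pi_t$ be the partition of the alleles in which $u\sim v$ when $D_{uv}\le t$. Its blocks are the lineages at time $t$. We write $\kappa\le\pi$ if $\kappa$ refines $\pi$, and $\lambda_j=\binom j2$.

**Inference problem.** We are given matrices $\widehat D^{(1)},\dots,\widehat D^{(k)}$ with $\|\widehat D^{(i)}-D^{(i)}\|\le\delta$. Nothing else is assumed about the errors. A method *tolerates* $\delta$ on a class if, for each $S$ in the class and whatever the errors, it returns the topology of $S$ with probability tending to $1$ as $k\to\infty$. The *tolerance* $\delta^*$ of the class is the supremum of the values tolerated by some method.

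GLASS cannot tolerate $\delta>m/2$ on $\mathcal S(m,\mu)$, for any $h$. Indeed, on a tree $ab|c$ with an internal branch of duration $m$, one may add $\delta$ to all times between $a$ and $b$ and subtract $\delta$ from all times between $a$ and $c$.

Throughout, constants implied by $O(\cdot)$ are universal, and
$$L(\mu)=\ln(2e^\mu-1).$$
Note that $\mu<L(\mu)<2\mu$, and that $L(\mu)\sim2\mu$ as $\mu\to0$.

## 3 Species Tree Estimation

**Inference method.** Fix three populations $a,b,c$. At a given locus, let
$$X_c=\min\{D_{uv}: u\text{ an allele of }c,\ v\text{ an allele of }a\text{ or }b\},$$
and define $X_a,X_b$ likewise. These are interspecific coalescence times in the sense of [Tak89]. Let $X_c[r]$ be the $r$-th largest value of $X_c$ across loci, and let $\widehat X_c[r]$ be the same quantity computed from the estimates.

> **Algorithm** GOLD
>
> *Input:* Estimated times $\widehat D^{(1)},\dots,\widehat D^{(k)}$ and a rank $r$, by default $r=\lceil\sqrt k\rceil$.
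>
> - [Triples] For each triple $\{a,b,c\}$, compute $\widehat X_a[r],\widehat X_b[r],\widehat X_c[r]$. Declare the population with the largest value to be the outgroup.
> - [Output] Return the tree displaying these rooted triples, using [ASSU81]. If there is none, return any tree.

The algorithm runs in polynomial time. With $r=k$ it takes the minimum across loci, and on three populations it is then GLASS. Minima and order statistics are $1$-Lipschitz, so for every $r$
$$|\widehat X_c[r]-X_c[r]|\le\delta. \tag{1}$$

## 4 Sufficient Conditions

We first describe the distant past of a gene tree. Let $\pi$ be a partition of some set of alleles into $j\ge2$ blocks. Suppose that $\kappa\le\pi$ has $N$ blocks, of which $n_i$ lie in the $i$-th block of $\pi$. Put
$$\psi_\pi(\kappa)=\frac{(2j-1)!}{(N+j-1)!}\prod_{i=1}^j n_i!,$$
and put $\psi_\pi(\kappa)=0$ if $\kappa\not\le\pi$. Then $\psi_\pi(\pi)=1$.

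Merging two lineages within block $i$ multiplies $\psi_\pi$ by $(N+j-1)/n_i\ge1$. Any other merger sends it to $0$. Since
$$\sum_i\binom{n_i}2\frac{N+j-1}{n_i}=\frac{(N-j)(N+j-1)}2=\lambda_N-\lambda_j, \tag{2}$$
$\psi_\pi$ is an eigenfunction of Kingman's coalescent with eigenvalue $-\lambda_j$. The next proposition is a variant of classical computations [Kin82, Tav84].

**Proposition 1 (Tail Weights).** *Let $S$ have height at most $H$, and set $w_S(\pi)=e^{\lambda_jH}\,\mathbb E_S[\psi_\pi(\Pi_H)]$. Then $w_S(\pi)>0$ and*
$$w_S(\pi)=\lim_{t\to\infty}e^{\lambda_jt}\,\mathbb P_S[\Pi_t=\pi]=\lim_{t\to\infty}e^{\lambda_jt}\,\mathbb P_S[\Pi_t\le\pi].$$
*Moreover, for $t\ge H+5/2$,*
$$\tfrac12w_S(\pi)\le e^{\lambda_jt}\,\mathbb P_S[\Pi_t=\pi]\le w_S(\pi).$$

**Proof:** After time $H$ the process is Kingman's coalescent, whose jump chain is independent of its holding times. Condition on $\Pi_H=\kappa\le\pi$ with $N$ blocks. Let $J$ be the probability that the jump chain visits $\pi$, and let $U$ be a sum of independent exponentials of rates $\lambda_{j+1},\dots,\lambda_N$. Then
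$$e^{\lambda_js}\,\mathbb P[\Pi_{H+s}=\pi\mid\kappa]=J\,\mathbb E[e^{\lambda_jU};U\le s]=J\,\mathbb E[e^{\lambda_jU}]\ \mathbb P[\widetilde U\le s],$$
where $\widetilde U$ is the corresponding sum with rates $\lambda_i-\lambda_j$. We have
$$\mathbb E\widetilde U\le\sum_{l\ge1}\frac2{l(l+3)}=\frac{11}9,$$
so $\mathbb P[\widetilde U\le5/2]\ge1/2$. Hence $e^{\lambda_jt}\mathbb P_S[\Pi_t=\pi]$ increases to a finite limit and reaches half of it by time $H+5/2$. The limit is positive because, with positive probability, no merger occurs before $H$.

By the same argument, strict refinements of $\pi$ have probability $o(e^{-\lambda_jt})$. Finally, (2) shows that $e^{\lambda_jt}\mathbb E_S[\psi_\pi(\Pi_t)]$ is constant for $t\ge H$, which identifies the limit. ∎

Write $ab|c$ also for the partition of the alleles of $a,b,c$ that separates those of $c$ from the rest. Then $\{X_c>t\}=\{\Pi_t\le ab|c\}$. This is an event of reciprocal monophyly, as studied in [Ros03], with a lower bound on the age of the split.

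**Proposition 2 (Sufficient Condition).** *GOLD tolerates $\delta$ on $S$ if every triple $ab|c$ displayed by $S$ satisfies*
$$2\delta<\ln\frac{w_S(ab|c)}{\max\{w_S(ac|b),\,w_S(bc|a)\}}.$$

**Proof:** Let $w=w_S(ab|c)$. By Proposition 1, $\mathbb P_S[X_c>t]\sim we^{-t}$. For fixed $s$, the number of loci with $X_c>\ln(kw/r)+s$ is therefore binomial with mean $(1+o(1))re^{-s}$. Since $r\to\infty$, Chebyshev's inequality gives $X_c[r]-\ln(kw/r)\to0$ in probability. The same applies to $X_a$ and $X_b$ with their own weights. By (1), every triple is resolved correctly with probability tending to $1$. ∎

## 5 Statistical Consistency

**Indistinguishable trees.** For trees $S,S'$ on the same populations, let $W(S,S')$ be the infimum of those $\varepsilon$ for which $\mathbb P_S$ and $\mathbb P_{S'}$ can be coupled with $\|D-D'\|\le\varepsilon$ almost surely. This is the $\infty$-Wasserstein distance.

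**Proposition 3 (Indistinguishability).** *Suppose that $S$ and $S'$ have different topologies and admit a coupling with $\|D-D'\|\le2\delta$. Then no method tolerates $\delta$ on $\{S,S'\}$. This holds even if the estimates are required to be ultrametric and independent across loci.*

**Proof:** Let $\widehat D$ be the largest ultrametric that is entrywise at most $\min\{D,D'\}+\delta$. Both $(D-\delta)^+$ and $(D'-\delta)^+$ are ultrametrics satisfying this bound. Hence $\widehat D$ is within $\delta$ of both $D$ and $D'$.

Under $S$, draw $D'$ conditionally on the true gene tree $D$ and report $\widehat D$. Under $S'$, do the reverse. The reports have the same law in both cases. ∎

**Exact tolerance.** We can now prove our main result.

**Proposition 4 (Exact Tolerance).** *Let $h=1$. The tolerance of $\mathcal S(m,\mu)$ is $\frac12\max\{m,L(\mu)\}$, and that of $\mathcal C(\mu)$ is $\frac12L(\mu)$. In both cases GOLD, with $r=\lceil\sqrt k\rceil$ or $r=k$, tolerates every smaller value, and no method tolerates the threshold itself.*

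**Proof:** *Achievability.* Consider a triple $ab|c$ whose internal path has coalescent length $\tau\ge\mu$. Take a time $s$ above the common ancestor of the triple, and let $u$ be the coalescent length between that ancestor and $s$.

Among three lineages in one population, a given one avoids merging for coalescent time $u$ with probability $(e^{-u}+e^{-3u})/2$. Therefore
$$\begin{aligned}
\mathbb P_S[X_c>s]&=e^{-u}-\tfrac12e^{-\tau}(e^{-u}-e^{-3u}),\\
\mathbb P_S[X_a>s]=\mathbb P_S[X_b>s]&=\tfrac12e^{-\tau}(e^{-u}+e^{-3u}).
\end{aligned} \tag{3}$$
The ratio of the tail weights is thus $2e^\tau-1$, and Proposition 2 covers $2\delta<L(\mu)$.

With $r=k$, the statistic $X_c[k]$ converges to the age of the ancestor of the triple, while $X_a[k]$ and $X_b[k]$ converge to the age of the ancestor of $a,b$. By (1), this covers $2\delta<m$, as in [MR10].

*Impossibility.* Let $S$ be a three-taxon tree $ab|c$ whose internal branch has duration $t$ and coalescent length $\tau$. Let $S'$ be obtained by exchanging $b$ and $c$. Put $L=L(\tau)$ and assume $t\le L$. We construct a coupling with $\|D-D'\|\le L$.

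This suffices by Proposition 3. For $\mathcal C(\mu)$ take $t=\tau=\mu$. For $\mathcal S(m,\mu)$ take $t=m$ and choose $\tau\ge\mu$ with $L(\tau)=\max\{m,L(\mu)\}$.

Measure time from the root of $S$. A gene tree is given by its *type*, the pair that merges first, and by its two merger times $x<y$. Omit a common factor $e^{-\tau}$ from all densities. Under $S$, each of the three types has density $e^{-2x-y}$ on
$$\Gamma=\{0<x<y\}.$$
Type $ab$ has in addition density $(\tau/t)e^{-\tau x/t-y}$ on $\{-t<x<0<y\}$.

Change variables by setting $\xi=x$ for $x\ge0$, and $e^{-2\xi}=2e^{-\tau x/t}-1$ for $x<0$. Type $ab$ then has density $e^{-2\xi-y}$ on all of
$$\Omega=\{\xi>-L/2,\ y>\max(\xi,0)\}.$$
For $\xi<0$, the quantity $-x=(t/\tau)\ln\frac{1+e^{-2\xi}}2$ is a convex function of $-2\xi\in[0,L]$. It equals $0$ at $0$ and $t\le L$ at $L$. Hence
$$2\xi\le x\le0\qquad\text{when }\xi<0. \tag{4}$$
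Split $\Omega$ into $\Omega_1=\Omega\cap\{y>\xi+3L/2\}$ and its complement $\Omega_2$. We match the pieces of the two laws as follows.

| Under $S$ | Under $S'$ | Map |
|---|---|---|
| type $ab$, $\Omega_1$ | type $ab$, $\Gamma$ | translation |
| type $ac$, $\Gamma$ | type $ac$, $\Omega_1$ | inverse translation |
| type $ab$, $\Omega_2$ | type $ac$, $\Omega_2$ | reflection |
| type $bc$, $\Gamma$ | type $bc$, $\Gamma$ | identity |

The *translation* is $(x',y')=(\xi+L/2,\ y-L)$. It maps $\Omega_1$ onto $\Gamma$ and preserves the density. It moves $y$ by $L$, and (4) gives $0\le x'-x\le L$.

For the *reflection*, put $z=2\xi+y$, so that the density is $e^{-z}$. For fixed $z$, the section of $\Omega_2$ is the interval
$$\max(0,z/3)<y<L+\min(z,z/3),$$
whose length is at most $L$. Reflect it about its midpoint:
$$y'=L+\min(z,2z/3)-y,\qquad 2\xi'+y'=z.$$
This is a measure-preserving involution of $\Omega_2$. The two gene trees have $(D_{ab},D_{ac},D_{bc})$ equal to $(x,y,y)$ and $(y',x',y')$ respectively.

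Clearly $|y-y'|\le L$, and so also $x-y'\le L$. If $\xi<0$, then (4) gives
$$y'-x\le y'-2\xi=L+\min(z,2z/3)-z\le L.$$
If $\xi\ge0$, then $z>0$ and
$$y'-x=L+z/6-y/2\le L,$$
because $y>z/3$. Thus $|x-y'|\le L$. Since the map is an involution, $|x'-y|\le L$ as well. ∎

**Rates.** For constant population size and $\delta<\mu/2$, GLASS needs only $O(\ln n/(\mu-2\delta))$ loci [MR10]. This fast rate ends exactly at $\mu/2$, for every method.

**Proposition 5 (Rate).** *Let $h=1$ and $\mu\le1$, and consider the class $\mathcal C(\mu)$.*

1. *Let $\delta=(1-\eta)L(\mu)/2$ with $0<\eta\le1$. For a suitable $r=r(k,\mu,\eta)$, GOLD errs with probability at most $n^3\exp(-\gamma\eta^{5/2}\mu^2k)$, where $\gamma>0$ is universal.*
2. *Let $\delta\ge\mu/2$. Any method that errs with probability at most $1/4$ on all three-taxon trees requires $k\ge\frac12(e^{2\mu}-1)^{-2}$.*

**Proof:** (1) Write $L=L(\mu)$ and choose $y$ with $e^{-2y}=\eta/6$. For a triple $ab|c$, measure time from its common ancestor. The first expression in (3) increases with $\tau$ and the second decreases. Hence
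$$\begin{aligned}
\mathbb P_S[X_c>y+2\delta]&\ge p_1:=\tfrac12e^{-\mu-y}\big(e^{\eta L}+e^{-6\delta}\eta/6\big),\\
\mathbb P_S[X_a>y]=\mathbb P_S[X_b>y]&\le p_2:=\tfrac12e^{-\mu-y}(1+\eta/6).
\end{aligned}$$
Since $e^{-6\delta}\ge1-3L$, we have $p_1-p_2\ge\frac14e^{-\mu-y}\eta L$. Also $p_1=O(\sqrt\eta)$.

Take $r=\lceil k(p_1+p_2)/2\rceil$. By Chernoff's bound, each of the inequalities
$$X_c[r]>y+2\delta,\qquad X_a[r]\le y,\qquad X_b[r]\le y$$
fails with probability at most $\exp(-k(p_1-p_2)^2/(8p_1))$. Conclude by (1) and a union bound over triples.

(2) Take $S,S'$ as in the proof of Proposition 4, with $t=\tau=\mu$. Leave gene trees of type $bc$ unchanged; they have the same law under both. Encode the others by $(g,y)$, where $g=y-x$ for type $ab$ and $g=x-y$ for type $ac$. Every coalescence time is $1$-Lipschitz in $g$.

The two densities are the restrictions of
$$F(g,y)=\exp\big(-\mu-y-\varphi(y-|g|)\big),\qquad\varphi(x)=x+x^+,\qquad y>0,$$
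to $\{-y<g<y+\mu\}$ and $\{-y-\mu<g<y\}$ respectively. Report $g-\mu/2$ under $S$ and $g+\mu/2$ under $S'$.

The reports now have a common support. Since $\ln F$ is $2$-Lipschitz in $g$, their likelihood ratio lies in $[e^{-2\mu},e^{2\mu}]$. The Kullback–Leibler divergence per locus is therefore at most $(e^{2\mu}-1)^2$. A successful test needs total variation at least $1/2$, so Pinsker's inequality gives the claim. ∎

## 6 Generalization

The coupling above is special to three lineages. In general, the tail weights determine $W$ up to an additive term that depends on neither the number of populations nor the number of alleles. Define
$$\rho(S,S')=\max_\pi\frac1{\lambda_{|\pi|}}\left|\ln\frac{w_S(\pi)}{w_{S'}(\pi)}\right|,$$
where $\pi$ ranges over the partitions of all the alleles into $|\pi|\ge2$ blocks.

**Proposition 6 (Distance Between Species Trees).** *For any species trees $S,S'$ on the same populations, of height at most $H$, and for any $h$,*
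$$\rho(S,S')\le W(S,S')\le\rho(S,S')+H+4.$$

**Proof:** If $\|D-D'\|\le\varepsilon$, then $\Pi_t\le\pi$ implies $\Pi'_{t-\varepsilon}\le\pi$. Letting $t\to\infty$ gives $w_S(\pi)\le e^{\lambda_{|\pi|}\varepsilon}w_{S'}(\pi)$. By symmetry, $\rho\le W$.

For the upper bound, put $t_0=H+5/2$ and $\varepsilon=t_0+\rho+\ln2$. By Proposition 1, each $\pi$ with $j\ge2$ blocks satisfies
$$\mathbb P_S[\Pi_\varepsilon=\pi]\le w_S(\pi)e^{-\lambda_j\varepsilon}\le\tfrac12w_{S'}(\pi)e^{-\lambda_jt_0}\le\mathbb P_{S'}[\Pi_{t_0}=\pi]. \tag{5}$$
For each such $\pi$, with mass $\mathbb P_S[\Pi_\varepsilon=\pi]$, generate a pair of gene trees as follows. Draw $D$ up to time $\varepsilon$ conditionally on $\Pi_\varepsilon=\pi$. Draw $D'$ up to time $t_0$ conditionally on $\Pi'_{t_0}=\pi$. Continue both with the same Kingman coalescent started from $\pi$.

Times within a block of $\pi$ lie in $[0,\varepsilon]$ in both trees, and all other times differ by $\varepsilon-t_0$. So $\|D-D'\|\le\varepsilon$. Let $B$ be the set of gene trees of height at most $\varepsilon$. This partial coupling has first marginal $\mathbb P_S$ restricted to $B^c$. By (5), its second marginal is at most $\mathbb P_{S'}$. There is a similar partial coupling with $S$ and $S'$ exchanged.

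By Strassen's theorem [Str65], a full coupling within distance $\varepsilon$ exists provided $\mathbb P_S[A]\le\mathbb P_{S'}[A^\varepsilon]$ for all closed $A$, where $A^\varepsilon$ is the closed $\varepsilon$-neighborhood of $A$. If $A$ misses $B$, the first partial coupling gives this inequality.

If $A$ meets $B$, then $A^\varepsilon\supseteq B$, so the complement of $A^\varepsilon$ misses $B$. The second partial coupling matches that complement with trees outside $A$. Hence $1-\mathbb P_{S'}[A^\varepsilon]\le1-\mathbb P_S[A]$, as required. ∎

## 7 Multiple Alleles

Additional alleles do nothing for the tolerance of GLASS. In a recent radiation, they increase the optimal tolerance quadratically until $h$ reaches $1/H$.

**Proposition 7 (Tolerance: Multiple Alleles).** *Let $0<2\mu\le H\le1$ and $M=\min\{h,1/H\}$. Let $\delta^*$ be the tolerance of $\mathcal C(\mu,H)$. There is a universal $K\ge1$ such that*
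$$K^{-1}\mu M^2\le\delta^*\le K\mu M^2+3. \tag{6}$$
*If $hH\le1$, then more precisely*
$$(1-KhH)\,\frac{\mu h(3h+1)}4\le\delta^*\le(1+KhH)\,\frac{\mu h(3h+1)}4+3. \tag{7}$$
*The lower bounds are attained by GOLD, run on a subset of the alleles if necessary.*

**Proof:** Let $S$ be a three-taxon tree $ab|c$ of constant population size, with divergences at $T$ and $T+\tau\le H$. Let $S'$ be obtained by exchanging $b$ and $c$. Propositions 3 and 6 give
$$\delta^*\le\tfrac12\rho(S,S')+3\qquad\text{whenever }\tau\ge\mu. \tag{8}$$
In Steps 1–3 we assume $hH\le1$.

*Step 1: Expansion along the internal branch.* Fix $\pi$ with $j\ge2$ blocks and write $\psi=\psi_\pi$. Let
$$f_S(\kappa)=\mathbb E_S[\psi(\Pi_{T+\tau})\mid\Pi_T=\kappa].$$
Then $w_S(\pi)=e^{\lambda_j(T+\tau)}\mathbb E f_S(\Pi_T)$, and $\Pi_T$ has the same law under $S$ and $S'$.

Both $f_S$ and $f_{S'}$ vanish unless $\kappa\le\pi$. For $\kappa\le\pi$, let $N_a,N_b,N_c$ count the lineages in the three populations, with sum $N$. Let $a_i,b_i,c_i$ count those in block $i$, with sum $n_i$.

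During $[T,T+\tau]$, the generator under $S$ is Kingman's generator without the mergers between $c$ and the other populations. By (2), it maps $\psi$ to $-(\lambda_j+V_S)\psi$, where
$$V_S=(N+j-1)\sum_i\frac{c_i(n_i-c_i)}{n_i}-N_c(N-N_c).$$
The Feynman–Kac formula gives
$$f_S(\kappa)=\psi(\kappa)\,e^{-\lambda_j\tau}\ \widetilde{\mathbb E}\exp\Big(-\int_T^{T+\tau}V_S(\Pi_s)\,ds\Big).$$
Under $\widetilde{\mathbb E}$, each permitted pair within block $i$ merges at rate $(N+j-1)/n_i$, and no other pair merges. By (2), the total rate is at most $9h^2/2$.

Each merger changes $V_S$ by at most $10h$. The integral therefore differs from $\tau V_S(\kappa)$ by at most $10\tau hY$, where $Y$ is dominated by a Poisson variable of mean $9\tau h^2/2$. Since $\tau h\le1$,
$$\ln f_S(\kappa)=\ln\psi(\kappa)-\lambda_j\tau-\tau V_S(\kappa)+O(\tau^2h^3). \tag{9}$$
Subtracting the same expansion for $S'$ yields
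$$\ln\frac{f_S(\kappa)}{f_{S'}(\kappa)}=\tau\Delta(\kappa)+O(\tau^2h^3), \tag{10}$$
where
$$\Delta=(N+j-1)\sum_i\frac{a_i(b_i-c_i)}{n_i}-N_a(N_b-N_c).$$

*Step 2: Upper bound in (7).* The function $xy/(x+y)$ is superadditive, so $\sum_ia_ib_i/n_i\le N_aN_b/(N_a+N_b)$. Hence
$$\Delta\le(N_c+j-1)\frac{N_aN_b}{N_a+N_b}+N_aN_c\le\frac{h(3h+j-1)}2\le\lambda_j\frac{h(3h+1)}2. \tag{11}$$
The final bound also holds for $-\Delta$, by symmetry. By (10),
$$\rho(S,S')\le\tau h(3h+1)/2+O(\tau^2h^3).$$
Take $\tau=\mu$ and apply (8).

*Step 3: Lower bound in (7).* Take $\pi=ab|c$. The first inequality in (11) is now an equality. Its right side has partial derivatives at most $3h$ in $N_a,N_b,N_c$. With $d=3h-N$, the number of mergers before $T$, we get
$$\Delta\ge h(3h+1)/2-3hd.$$
Let $Q$ be the law of $\Pi_T$ reweighted by $f_{S'}$. By Jensen's inequality and (10),
$$\ln\frac{w_S(\pi)}{w_{S'}(\pi)}\ge\tau\frac{h(3h+1)}2-3\tau h\,\mathbb E_Q[d]-O(\tau^2h^3). \tag{12}$$

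We claim that $\mathbb E_Q[d]=O(Hh^2)$. By (9), $f_{S'}(\kappa)=\psi(\kappa)e^{O(Hh^2)}$. If $\kappa_0$ is the partition into singletons, then
$$1\le\psi(\kappa)/\psi(\kappa_0)\le1024^d.$$
Indeed, when $d\le h/2$, each merger multiplies $\psi$ by at most $(3h+1)/(h/2)\le8$. When $d>h/2$, use $\psi\le1$ and $\psi(\kappa_0)=6\,(2h)!\,h!/(3h+1)!\ge32^{-h}$.

Before reweighting, $d$ is dominated by a Poisson variable of mean $3Hh^2/2$. Therefore
$$\exp(\mathbb E_Q[d])\le\mathbb E_Q[e^d]\le e^{O(Hh^2)}\,\mathbb E[(1024e)^d]=e^{O(Hh^2)},$$
which proves the claim.

The right side of (12) is thus at least $(1-O(hH))\,\tau h(3h+1)/2$. By symmetry, $w_{S'}(ab|c)=w_S(ac|b)=w_S(bc|a)$. Every triple of a tree in $\mathcal C(\mu,H)$ induces a tree of the present form with $\tau\ge\mu$. Proposition 2 now gives the lower bound in (7).

*Step 4: Lower bound in (6).* Let $K_0\ge1$ be a constant for which (7) holds. Use only $h'=\min\{h,\lfloor1/(2K_0H)\rfloor\}$ alleles per population. If $h'\ge1$, then $h'\ge M/(4K_0)$, and (7) gives $\delta^*\ge\frac38\mu h'^2$. If $h'=0$, then $M<2K_0$, and Proposition 4 gives $\delta^*\ge\mu/2$.

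*Step 5: Upper bound in (6).* For $hH\le1$ this follows from (7). It remains to show that $\rho(S,S')=O(\mu/H^2)$ for all $h$, when $\tau=\mu$ and $T=H-\mu\ge H/2$.

A history of mergers has density $\exp(-\int R_s\,ds)$, where $R_s$ counts the pairs of lineages sharing a population at time $s$. Take a history under $S$ and delay by $\mu$ all mergers occurring after time $T$. This injective, volume-preserving map produces a history that is possible under $S'$.

Let $N_s$ be the number of lineages at time $s$ in the original history. The integral $\int R_s\,ds$ increases by at most $2\mu\binom{N_T}2\le\mu N_T^2$. So for $t\ge H$, Jensen's inequality gives
$$\mathbb P_{S'}[\Pi_{t+\mu}=\pi]\ge\mathbb P_S[\Pi_t=\pi]\,\exp\big(-\mu\,\mathbb E_S[N_T^2\mid\Pi_t=\pi]\big). \tag{13}$$

Conditionally on $\Pi_t=\pi$, the process is Markov. A permitted transition $\kappa\to\kappa'$ at time $s$ has rate $\phi_s(\kappa')/\phi_s(\kappa)$, where $\phi_s(\kappa)=\mathbb P_S[\Pi_t=\pi\mid\Pi_s=\kappa]$.

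Two lineages in the same population and the same block of $\pi$ merge at rate at least $1$. To see this, delete one of them. The remaining lineages evolve as the process started from $\kappa'$, and they end up grouped according to $\pi$ whenever all the lineages do. Thus $\phi_s(\kappa')\ge\phi_s(\kappa)$.

There are at most $3j$ combinations of a population and a block. By Cauchy–Schwarz, the total merger rate is at least $N_s^2/(6j)-N_s/2$. Each merger lowers $N_s^2$ by at least $N_s$. Hence $g(s)=\mathbb E_S[N_s^2\mid\Pi_t=\pi]$ satisfies
$$g'\le-\frac{g^{3/2}}{6j}+\frac g2,\qquad\text{that is,}\qquad(g^{-1/2})'\ge\frac1{12j}-\frac{g^{-1/2}}4.$$
Since $T\le1$, it follows that
$$g(T)^{-1/2}\ge\frac{1-e^{-T/4}}{3j}\ge\frac T{15j}.$$
So $g(T)\le900j^2/H^2\le3600\lambda_j/H^2$. Letting $t\to\infty$ in (13), and then exchanging $S$ and $S'$, we obtain $\rho(S,S')\le3600\mu/H^2$. Conclude by (8). ∎

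For example, take $\mu=H/4$ and $h\ge1/H$. As $H\to0$, the optimal tolerance is of order $1/H$, while that of GLASS is $H/8$.

**The cost of large errors.** Errors of this size can be overcome only with very many loci, whichever method is used. If $2\delta\ge H$, every gene tree of height at most $2\delta$ can be reported as the constant matrix $\delta$. Kingman's coalescent retains two or more lineages after time $s$ with probability at most $3e^{-s}$ [Tav84]. Hence at least of order $e^{2\delta-H}$ loci are needed to see any informative report.

**What remains open.** Because of the additive constant, (6) determines the order of $\delta^*$ only when $\mu M^2$ is bounded away from zero. We conjecture that the constant can be removed from both (6) and (7). Proposition 4 confirms this for $h=1$. We also do not know whether the exponent $5/2$ in Proposition 5 is optimal.
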